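\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\dof}{\textrm{d.o.f.}}
\newcommand{\CL}{\mathop{\rm CL}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cmin}{\bar\chi^2_\mathrm{min}}

\newtheorem{propos}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The worst-case distribution of the parameter goodness-of-fit\\
for separately linear data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameter goodness-of-fit test of Maltoni and Schwetz is exact for
Gaussian data if one parametrization makes all predictions linear. We
ask what remains when each data set is linear in coordinates of its
own, with a convex range, but these coordinates differ between the
data sets. We determine the largest possible $p$-value at every value
of the test statistic in three cases: any number of data sets with a
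single parameter, any number of data sets which each have a private
parameter, and every parameter structure with two or three data sets.
With two data sets and one parameter the significance is overstated by
at most about $0.15\sigma$. With two or three data sets and $P\ge2$
common parameters the worst case is an explicit mixture of
$\chi^2$-distributions, in which the global fit removes on average one
degree of freedom instead of $P$. This formula fails for four data
sets. We also give a bound for models which are jointly linear up to a
relative error $\epsilon$. It is attained if all parameters are common
and $\epsilon<1/\sqrt2$.
\end{abstract}

\maketitle

\section{Introduction}

A global fit is meaningful only if the experiments entering it agree
with one another. A standard way to check this is the {\it parameter
goodness-of-fit} (PG), introduced in Ref.~\cite{MSTV} and put on a
formal basis by Maltoni and Schwetz~\cite{MS}. If data set $r$
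constrains $P_r$ out of $P$ parameters, the increase in $\chi^2$ caused
by combining the data sets is evaluated for $\sum_rP_r-P$ degrees of
freedom (\dof). This rule is exact for normally distributed data with
predictions linear in the parameters, and otherwise it rests on a large
sample limit. The distributions in the recent extension to data sets
with a common prior~\cite{CLMS} are derived in the same approximation.

The assumption of linearity has two parts. Each data set has to be
linear in {\it some} coordinates, and the {\it same} coordinates have
to serve for all of them. The second part can fail on its own, for
example when one rate is linear in $\sin^2\vartheta$ and another in
$\sin^22\vartheta$. In the language of nonlinear
regression~\cite{curvature}, each data set then has parameter-effects
curvature but no intrinsic curvature. This has no influence on the
distribution of its own $\chi^2_\mathrm{min}$ and $\Delta\chi^2$, so a
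simulation of these quantities will not reveal it. The combination,
however, is intrinsically curved. In this note we ask how wrong the PG
can be for this reason. For Gaussian data we find the exact worst case,
at every confidence level, for all parameter structures with up to
three data sets and for several classes with arbitrarily many.

It is well known that likelihood ratio statistics have non-standard
limits at boundaries and singular points. These limits are governed by
distances to cones~\cite{chernoff,drton}, and convex cones give
mixtures of $\chi^2$-distributions~\cite{shapiro}. The neighbourhood of
such points is studied for particular models in Ref.~\cite{MAR}. Our
task is to identify the cone which is worse than {\it every} model of a
given parameter structure. The closest earlier result known to us is
the finite sample bound of Andrews and Mikusheva~\cite{AM}, which
depends on the maximal curvature of the model. In our problem the
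curvature is unrestricted, and their bound reduces to the elementary
one with $\sum_rP_r$ \dof. We use Hotelling's reduction to the volume
of a tube on a sphere~\cite{hotelling}. In contrast to its usual
applications~\cite{naiman}, we need {\it lower} bounds on this volume,
and we obtain them from the topology of the model.

The class of models is defined in Sec.~\ref{sec:def}, and the
worst-case distributions are derived in Sec.~\ref{sec:proof}.
Sec.~\ref{sec:examples} contains numerical examples and remarks. In
Sec.~\ref{sec:almost} we treat models whose joint nonlinearity is known
to be small, and Sec.~\ref{sec:conclusions} gives a summary.

\section{The test and the models}
\label{sec:def}

\subsection{The parameter goodness-of-fit}

We have $D\ge2$ independent data vectors $\nu^r$, normally distributed
with means $\mu^r(\theta^0)$ and known positive definite covariance
matrices $S_r$. Here $\theta^0$ is the true value of
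$\theta=(\theta_1,\ldots,\theta_P)$. Each $\theta_\alpha$ ranges over a
closed interval of positive length, which may be a half-line or all of
$\R$. With
$\chi^2_r(\theta)=[\nu^r-\mu^r(\theta)]^TS_r^{-1}[\nu^r-\mu^r(\theta)]$
the PG statistic is
\begin{equation}
  \cmin=\min_\theta\sum_r\chi^2_r(\theta)
        -\sum_r\min_\theta\chi^2_r(\theta)\,.
\end{equation}

Data set $r$ depends on the parameters $\theta_\alpha$ with
$\alpha\in I_r$. We call $(I_1,\ldots,I_D)$ the {\it parameter
structure}, and write
\begin{equation}
  P_r=|I_r|\,,\qquad \cP=\sum_rP_r\,,\qquad P_c=\cP-P\,.
\end{equation}
A parameter occurring in only one $I_r$ is called {\it private}. We
assume throughout that every parameter occurs somewhere, and that every
data set shares a parameter with another one; a data set which does not
drops out of $\cmin$. The nominal $p$-value~\cite{MS} for $\cmin=t$ is
$\CL(t,P_c)$, where $\CL(t,n)$ is the probability that a $\chi^2$
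variable with $n$ \dof\ exceeds $t$.

\subsection{Separately linear models}

We call a model {\it separately linear} if, for every $r$, the
prediction $\mu^r$ maps the range of its $P_r$ parameters
homeomorphically onto a closed convex set. Affine coordinates on this
set are then parameters in which data set $r$ is linear. Nothing beyond
continuity is assumed about the relation between the coordinates of
different data sets. The example of the introduction is of this type
for $0\le\vartheta\le\pi/4$.

Let us multiply the data by $S_r^{-1/2}$ and move the origin to the
true expectation value. The predictions for data set $r$ then span a
space $E_r\cong\R^{P_r}$. We denote them by $f_r(\theta)$, their range
by $K_r\subset E_r$, and the projection of the data onto $E_r$ by
$X_r$. The components of the data orthogonal to $E_r$ cancel in
$\cmin$. Hence
\begin{equation}\label{eq:dist}
  \cmin=d^2(X,M)-d^2(X,K)\,,
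\end{equation}
where $X=(X_1,\ldots,X_D)$ is a standard normal vector in $\R^\cP$, $d$
is the Euclidean distance, $K=K_1\times\cdots\times K_D$, and $M$ is
the range of $f=(f_1,\ldots,f_D)$. The set $M$ is closed and contains
$f(\theta^0)=0$.

If all parameters range over $\R$ we speak of a model {\it without
bounds}. In this case $K_r=E_r$ by invariance of domain, and the second
term in Eq.~\eqref{eq:dist} vanishes. Moreover
$\Delta\chi^2_r(\theta^0)=|X_r|^2$, so the usual confidence regions of
every single data set have exact coverage.

The object of this note is the {\it worst-case $p$-value}
\begin{equation}\label{eq:pbar}
  \bar p(t)=\sup\,\Pr[\cmin>t]\,,\qquad t>0\,.
\end{equation}
The supremum runs over all separately linear models with a given
parameter structure, and over all true values. By definition $\bar p$
is the least conservative calibration of $\cmin$ which is valid for the
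whole class. We will express it in terms of
\begin{equation}\label{eq:pk}
  p_k(t)=2^{-k}\sum_{j=0}^k\binom kj\CL(t,\cP-j)\,.
\end{equation}
This is the probability that $d^2(X,C)>t$, where $C$ is the convex cone
spanned by $k$ orthogonal rays. Indeed, each of the $k$ corresponding
components of $X$ drops out of the distance exactly when it is
positive.

\section{The worst-case distribution of $\cmin$}
\label{sec:proof}

We first collect three tools. Then we treat one parameter and several
parameters in turn.

\subsection{Comparison with cones}
\label{sec:tools}

\begin{lemma}\label{lem:bounds}
  The supremum in Eq.~\eqref{eq:pbar} does not change if it is
  restricted to models without bounds.
\end{lemma}

The probability in Eq.~\eqref{eq:pbar} is continuous in $\theta^0$, so
we may take $\theta^0$ in the interior of the parameter range. By
invariance of domain, $f_r$ maps the interior of its domain onto the
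interior $K_r^\circ$ of $K_r$. Exhaust $K_r^\circ$ by compact convex
sets $C_j$ with $0\in C_1$ and $C_j\subset C_{j+1}^\circ$. Put
$b_r=\sum_jc_j\,d^2(\,\cdot\,,C_j)$, with $c_j$ so large that the $j$th
term exceeds one outside $C_{j+1}$. On $K_r^\circ$ this function is
convex, non-negative and continuously differentiable, it has compact
sublevel sets, and $\nabla b_r(0)=0$.

For $\delta>0$ the map $y\mapsto y+\delta\nabla b_r(y)$ is a
homeomorphism from $K_r^\circ$ onto $E_r$. Its inverse, which is
1-Lipschitz, sends $z$ to the minimizer of
$\frac12|z-y|^2+\delta b_r(y)$. We compose $f_r$ with this map and
reparametrize each open parameter interval by $\R$. This gives a model
$M_\delta$ without bounds and with the same structure.

Write $b=\sum_rb_r$, let $y,z\in K^\circ$, and put
$v=\delta\nabla b(y)$. Convexity gives
$(z-y)\cdot v\le\delta b(z)$, and therefore
\begin{align}
  |X-y-v|^2&\ge|X-y|^2-2(X-z)\cdot v+|v|^2-2\delta b(z)\nonumber\\
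           &\ge|X-y|^2-|X-z|^2-2\delta b(z)\,.
\end{align}
We take the infimum over $y\in M\cap K^\circ$, let $\delta\to0$, and
then optimize $z$. The result is
$\liminf d^2(X,M_\delta)\ge\cmin$, and Fatou's lemma completes the
proof. \hfill$\Box$

\medskip
The second tool gives upper bounds. Let $X$ be standard normal in
$\R^n$, and let $M\subset\R^n$ be closed and contain the origin. Since
$d(X,M)\le|X|$, the event $d^2(X,M)>t$ requires $|X|^2=t+\rho^2$ with
$\rho>0$. We define the {\it section}
$\Omega_\rho=\{x:|x|=1,\ \rho x\in M\}$, and for any compact set
$\Omega$ of unit vectors
\begin{equation}
  H_\rho(\Omega)=\Pr\big[X\cdot x\ge\rho\text{ for some }x\in\Omega
  \;\big|\;|X|^2=t+\rho^2\big]\,.
\end{equation}
On the sphere $|X|^2=t+\rho^2$, the inequality $X\cdot x\ge\rho$ is the
same as $|X-\rho x|^2\le t$. Thus
\begin{equation}\label{eq:sphere}
  \Pr\big[d^2(X,M)>t\;\big|\;|X|^2=t+\rho^2\big]
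  \le1-H_\rho(\Omega_\rho)\,.
\end{equation}
For a closed cone $C$ with section $\Omega$ this is an equality,
because $d^2(X,C)=|X|^2-\max_{x\in\Omega}(X\cdot x)_+^2$, where
$a_+=\max(a,0)$. We conclude:
\begin{equation}\label{eq:compare}
  H_\rho(\Omega_\rho)\ge H_\rho(\Omega)\ \text{ for all }\rho>0
  \quad\Longrightarrow\quad
  \Pr[d^2(X,M)>t]\le\Pr[d^2(X,C)>t]\,.
\end{equation}
Since $H_\rho$ is rotation invariant, the cone may be oriented
differently for each $\rho$.

\medskip
The third tool is a family of models giving lower bounds. We call a
collection $\cC$ of data sets a {\it linked cover} if every parameter
occurs in some member, and every member shares a parameter with another
member. The collection of all data sets is one. For each $r\in\cC$
choose an index $\alpha_r\in I_r$ which also occurs in another member.
Choose signs $s_r=\pm1$ such that both signs appear among the members
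choosing a given index, whenever there are at least two of them.

We label the coordinates of $E_r$ by $\alpha\in I_r$, and set
$\theta^0=0$ and $g(\eta)=\sqrt{\eta^2+\delta^2}-\delta$. For
$r\in\cC$ we define the {\it leading component}
\begin{equation}\label{eq:family}
  f^\delta_{r,\alpha_r}(\theta)=\delta s_r\theta_{\alpha_r}
  +\tfrac12\big[s_r\theta_{\alpha_r}+g(\theta_{\alpha_r})\big]
  +\sum_{\alpha\in I_r\setminus\{\alpha_r\}}g(\theta_\alpha)\,.
\end{equation}
All other components, including those with $r\notin\cC$, are
$f^\delta_{r,\alpha}=\delta\theta_\alpha$. For $\delta>0$ the map
$f^\delta_r$ is triangular and $|g'|<1$, so it is an analytic
diffeomorphism onto $E_r$. The model is therefore separately linear.

At $\delta=0$ only the leading components survive. They are
\begin{equation}\label{eq:limit}
  a_r(\theta)=(s_r\theta_{\alpha_r})_+
  +\sum_{\alpha\in I_r\setminus\{\alpha_r\}}|\theta_\alpha|\ge0\,,
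  \qquad\text{and}\qquad
  \sum_{r\in\cC}a_r(\theta)\ge\sum_\alpha|\theta_\alpha|\,.
\end{equation}
The last inequality holds because each index either occurs in a member
which has not chosen it, or has been chosen with both signs. Hence the
range $M_0$ of $f^0$ is a closed cone. The point
$f^\delta(\theta)$ nearest to $X$ has length at most $2|X|$. Since
$|f^\delta-f^0|\le\mathrm{const}\cdot\delta(1+|\theta|)$,
Eq.~\eqref{eq:limit} shows that the corresponding $\theta$ stays
bounded as $\delta\to0$. Consequently $\liminf\cmin\ge d^2(X,M_0)$, and
by Fatou's lemma
\begin{equation}\label{eq:lower}
  \bar p(t)\ge\Pr[d^2(X,M_0)>t]\,.
\end{equation}

\subsection{One parameter}

\begin{propos}\label{prop:one}
  Let $P=1$ and $D\ge2$, and let $Z_1,\ldots,Z_D$ be independent
  standard normal variables. Then for all $t>0$
  \begin{equation}\label{eq:corner}
    \bar p(t)=\Pr\Big[\,\sum_{r=1}^DZ_r^2-\max(Z_1,Z_2,0)^2>t\Big]\,.
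  \end{equation}
\end{propos}

The right-hand side is $\Pr[d^2(X,C)>t]$, where $C$ is the union of two
orthogonal rays. Any two data sets form a linked cover, and
Eq.~\eqref{eq:limit} gives $(a_1,a_2)=(\theta_+,(-\theta)_+)$. Thus
$M_0=C$, and Eq.~\eqref{eq:lower} is one half of the claim.

For the other half we may assume that there are no bounds. Every $f_r$
is then a monotone bijection of $\R$ which changes sign at $\theta^0$.
Each section contains a point $x$ coming from $\theta>\theta^0$ and a
point $y$ coming from $\theta<\theta^0$, and $x\cdot y\le0$. Let us
condition also on the length of the projection of $X$ onto a plane
containing $x$ and $y$. The events $X\cdot x\ge\rho$ and
$X\cdot y\ge\rho$ become two arcs of equal length on a circle. Their
union does not shrink when the centres move apart. Hence
$H_\rho(\{x,y\})$ is at least its value for orthogonal vectors, and
Eq.~\eqref{eq:compare} applies. \hfill$\Box$

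\subsection{Several parameters}

\begin{propos}\label{prop:many}
  Let $P\ge2$. Let $k$ be the smallest size of a linked cover, and let
  $m$ be the largest number of parameters no two of which occur in the
  same data set. Then for all $t>0$
  \begin{equation}\label{eq:sandwich}
    p_k(t)\le\bar p(t)\le p_m(t)\,.
  \end{equation}
  In particular $\bar p=p_D$ if every data set has a private parameter.
  If $D\le3$, then
  \begin{equation}\label{eq:exact}
    \bar p(t)=p_k(t)
  \end{equation}
  for every parameter structure.
\end{propos}

For example, two or three data sets which all depend on the same
$P\ge2$ parameters have $k=2$, and
\begin{equation}\label{eq:quadrant}
  \bar p(t)=\tfrac14\CL(t,DP-2)+\tfrac12\CL(t,DP-1)
            +\tfrac14\CL(t,DP)\,.
\end{equation}

We begin with Eq.~\eqref{eq:sandwich}. For a smallest linked cover,
Eq.~\eqref{eq:limit} places $M_0$ in the convex cone spanned by $k$
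orthogonal rays, which gives the lower bound. For the upper bound take
a model without bounds, and fix all parameters at their true values
except for $m$ as in the statement. This can only increase $\cmin$. The
data sets split into $m$ disjoint groups, each depending on one free
parameter, and a remainder whose members contribute $|X_r|^2$. In each
group the predictions form an unbounded curve through the origin. Its
sections are not empty, so by Eq.~\eqref{eq:compare} the distance to
it is stochastically no larger than the distance to a ray. Adding the
independent contributions gives $p_m$. If all data sets have private
parameters, then $m=k=D$.

The main work is in Eq.~\eqref{eq:exact}; note that $m=1$ in
Eq.~\eqref{eq:quadrant}. We show that each section has a large
connected piece, that this piece contains a triangle of perimeter at
least $\pi$, and that such a set can be compared with a quarter circle.
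The {\it perimeter} of three unit vectors, not necessarily distinct, is
the sum of the three angles between them.

\begin{lemma}\label{lem:connected}
  Let $F:\R^p\to\R^n$ be continuous, with $p\ge2$, $F(\theta^0)=0$, and
  $|F(\theta)|\to\infty$ as $|\theta|\to\infty$. For every $\rho>0$
  there is a compact connected set $\Gamma$ on which $|F|=\rho$, and
  which meets every unbounded path starting at $\theta^0$.
\end{lemma}

Let $U$ be the component of $\{|F|<\rho\}$ containing $\theta^0$. It is
bounded. Since $p\ge2$, the complement of $\overline U$ has exactly one
unbounded component $V$, which contains the exterior of a large ball.
Put $\Gamma=\partial V\subset\partial U$. Then $|F|=\rho$ on $\Gamma$,
and an unbounded path from $\theta^0$ enters $V$ and so meets $\Gamma$.
Finally, every component of the complement of a closed connected subset
of $\R^p$ has a connected boundary. This is the Brouwer property of
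Euclidean space~\cite{wilder}, and it shows that $\Gamma$ is connected.
\hfill$\Box$

\begin{lemma}\label{lem:triangle}
  Let $\Omega$ be a set of unit vectors in $E_1\oplus E_2\oplus E_3$,
  where $E_3=\{0\}$ is allowed. Suppose that for each $r$ some convex
  combination of two points of $\Omega$ is orthogonal to $E_r$. Then
  $\Omega$ contains three points of perimeter at least $\pi$.
\end{lemma}

If $x\cdot y\le0$ for some $x,y\in\Omega$ we take $x,y,y$. Otherwise
any two convex combinations of points of $\Omega$ have a positive
scalar product. By normalizing we obtain unit vectors $v_r\perp E_r$,
each on the great circle arc between two points of $\Omega$.

We unfold their triangle by reflections, as in Schwarz's solution of
Fagnano's problem. Let $R_r$ reverse the sign of the component in
$E_r$. These isometries commute, $R_rv_r=v_r$, and $R_1R_2R_3=-1$. In
the sequence
\begin{equation}
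  v_1\,,\qquad v_2=R_2v_2\,,\qquad R_2v_3=R_2R_3v_3\,,\qquad
  R_2R_3v_1=-v_1
\end{equation}
the successive angles are $\angle(v_1,v_2)$, $\angle(v_2,v_3)$ and
$\angle(v_3,v_1)$. The end points are antipodal, so these angles add up
to at least $\pi$.

The angle to a fixed vector is a convex function along any great circle
arc on which it stays below $\pi/2$. We can therefore replace $v_1$ by
one end point of its arc without lowering the perimeter. The same is
then done for $v_2$ and $v_3$. \hfill$\Box$

\begin{lemma}\label{lem:tube}
  Let $\Omega$ be a compact connected set of unit vectors in $\R^n$,
  $n\ge3$, containing three points of perimeter at least $\pi$. Let $Q$
  be a great circle arc of length $\pi/2$. Then
  $H_\rho(\Omega)\ge H_\rho(Q)$ for all $\rho,t>0$.
\end{lemma}

We first reduce to $n=3$ by a symmetrization. Let $\Pi$ be the
orthogonal projection onto a plane through the origin containing two of
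the three points. Take a unit vector $e$ orthogonal to this plane, and
put $\phi(x)=\Pi x+|x-\Pi x|\,e$. The set $\Omega'=\phi(\Omega)$ is
compact and connected, and it lies in a closed hemisphere of a
two-dimensional sphere. The angles between the three points are
unchanged.

Given $|X|$ and $\Pi X$, the events $X\cdot x\ge\rho$ and
$X\cdot\phi(x)\ge\rho$ have the same probability. The events of the
second kind are nested, since each is a lower bound on $X\cdot e$. The
probability of their union is thus the supremum of their probabilities,
and $H_\rho(\Omega)\ge H_\rho(\Omega')$.

Let $A(\omega)$ be the area of the set of points of the two-dimensional
unit sphere within an angle $\omega$ of $\Omega'$. We place $Q$ on the
same sphere, and condition on the length of the projection of $X$ onto
its three-dimensional space. It then suffices to prove
\begin{equation}\label{eq:area}
  A(\omega)\ge2\pi(1-\cos\omega)+\pi\sin\omega\,,
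  \qquad0<\omega<\pi/2\,,
\end{equation}
because the right-hand side is the corresponding area for $Q$.

For this we use the classical differential inequality for parallel
sets~\cite{parallel}, which is elementary in the case needed here.
Choose finitely many points of $\Omega'$, including the images of the
three given ones, whose caps of radius $\delta$ cover $\Omega'$. Let
$A_\delta(\omega)\le A(\omega)$ be the area of the union of the caps of
radius $\omega$ about these points. For $\delta<\omega<\pi/2$ this
union is connected, and it misses the pole $-e$. The derivative
$A_\delta'$ is the length of its boundary, which is continuous in
$\omega$.

Apart from finitely many radii, no two of the bounding circles are
tangent and no three have a common point. The union is then a connected
proper subsurface of the sphere, with Euler characteristic
$\chi_\mathrm{E}\le1$. Its boundary consists of circular arcs of
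geodesic curvature $\kappa$, and of re-entrant corners with turning
angles $-\gamma_i$, where $0<\gamma_i<\pi$. As $\omega$ grows, corner
$i$ removes length at the rate $2\tan(\gamma_i/2)\ge\gamma_i$. By the
Gauss--Bonnet theorem
\begin{equation}
  A_\delta''=\int\kappa\,{\rm d}s-\sum_i2\tan\frac{\gamma_i}2
  \le\int\kappa\,{\rm d}s-\sum_i\gamma_i
  =2\pi\chi_\mathrm{E}-A_\delta\le2\pi-A_\delta\,.
\end{equation}
It follows that
\begin{equation}
  w(\omega)=A_\delta(\omega)-2\pi(1-\cos\omega)
  -\pi\,\frac{\sin(\omega-\delta)}{\cos\delta}
\end{equation}
satisfies $w''+w\le0$ outside a finite set. Since $w'$ is continuous,
$w/\sin\omega$ is a concave function of $\cot\omega$.

At one end $w(\delta)\ge0$, because the union contains a cap. At the
other end, three hemispheres whose centres have perimeter $\ell$ cover
the area $2\pi+\ell$: their complement is the polar triangle, of area
$2\pi-\ell$, and degenerate cases follow by continuity. Since
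$\ell\ge\pi$ we get $w(\pi/2)\ge0$. Hence $w\ge0$ throughout, and
$\delta\to0$ gives Eq.~\eqref{eq:area}. \hfill$\Box$

\medskip
We can now prove Eq.~\eqref{eq:exact}. Take a model without bounds and
with $D\le3$; note that $\cP>P\ge2$. Apply Lemma~\ref{lem:connected} to
$f$, and put $\Omega=f(\Gamma)/\rho\subset\Omega_\rho$. For a unit
vector $u\in E_r$, let the parameters in $I_r$ follow $f_r^{-1}(su)$,
$s\ge0$, with the others fixed at their true values. This path is
unbounded and so meets $\Gamma$. Thus $\Omega$ contains a point whose
component in $E_r$ is a positive multiple of $u$. Using both $u$ and
$-u$ we see that Lemma~\ref{lem:triangle} applies. Lemma~\ref{lem:tube}
and Eq.~\eqref{eq:compare} then give $\bar p\le p_2$, since $Q$ is the
section of a quadrant. This settles $k=2$.

There remains $k=D=3$. If all three data sets have private parameters
we are done, so suppose that data set 2 has none. Then $I_1\cup I_3$
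contains all parameters, and $k=3$ forces $I_1\cap I_3=\emptyset$.
Hence $I_2$ meets both $I_1$ and $I_3$. Since neither $\{1,2\}$ nor
$\{2,3\}$ is a linked cover, data sets 3 and 1 both have private
parameters. In particular $P_1\ge2$. We fix all parameters in $I_3$ at
their true values except for a private one, and obtain
\begin{equation}
  \cmin\le d^2\big((X_1,X_2),M'\big)+d^2(X_3,M'')\,.
\end{equation}
Here $M'\subset E_1\oplus E_2$ is swept out by the parameters in $I_1$,
and $M''\subset E_3$ is an unbounded curve through the origin.

Apply Lemma~\ref{lem:connected} to the parametrization of $M'$. Varying
a private parameter shows that the connected piece of each section
contains a point $x\in E_1$. The path $f_1^{-1}(-sx)$ shows that it
also contains a point $y$ with $x\cdot y<0$. By Lemma~\ref{lem:tube},
applied to $x,y,y$, the first term is stochastically no larger than for
a quadrant. The second is no larger than for a ray. The two terms are
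independent, so $\bar p\le p_3$. This completes the proof of
Proposition~\ref{prop:many}. \hfill$\Box$

\subsection{Four or more data sets}

The restriction to $D\le3$ in Eq.~\eqref{eq:exact} cannot be removed.

\begin{propos}\label{prop:four}
  Let $D\ge4$ data sets all depend on the same $P\ge2$ parameters, so
  that $k=2$. Then $\bar p(t)>p_2(t)$ for all sufficiently large $t$.
\end{propos}

We use the models \eqref{eq:family} with a linked cover of four data
sets, letting $(\alpha_r,s_r)$ run through $\{1,2\}\times\{\pm1\}$.
Then $a_r=\sum_\alpha|\theta_\alpha|-c_r$, where
$c_r=(-s_r\theta_{\alpha_r})_+$ and
$\sum_rc_r=|\theta_1|+|\theta_2|$. Hence $M_0$ lies in the convex cone
spanned by $(0,1,1,1)$ and its permutations.

Let $q$ be the probability that $X$ has a negative scalar product with
all four of these vectors. This event is independent of $|X|$, and on
it $d(X,M_0)=|X|$. So $\bar p(t)\ge q\CL(t,\cP)$. The four scalar
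products have pairwise correlation $2/3$. For correlation $1/2$ the
orthant probability is $1/5$, and Plackett's formula for its
derivative~\cite{plackett} gives
\begin{align}
  q&=\frac15+\int_{1/2}^{2/3}\frac{3}{\pi\sqrt{1-c^2}}
  \left(\frac14+\frac1{2\pi}\arcsin\frac c{1+2c}\right){\rm d}c
  \nonumber\\
  &\ge\frac15+\frac3\pi\left(\arcsin\frac23-\frac\pi6\right)
  \left(\frac14+\frac1{8\pi}\right)>0.257\,.
\end{align}
On the other hand $p_2(t)/\CL(t,\cP)\to1/4$ as $t\to\infty$.
\hfill$\Box$

\section{Examples and discussion}
\label{sec:examples}

\subsection{Two experiments and one parameter}

Write $t=z^2$, so that the nominal significance is $z$ standard
deviations, and let $p_0=\CL(z^2,1)$. Evaluating
Eq.~\eqref{eq:corner} in the four quadrants we find
\begin{equation}\label{eq:two}
  \bar p(z^2)=\tfrac14e^{-z^2/2}+\tfrac12p_0+\tfrac14p_0^2\,.
\end{equation}
Nominal tensions of $2\sigma$, $3\sigma$ and $5\sigma$ correspond in
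the worst case to $1.90\sigma$, $2.87\sigma$ and $4.85\sigma$.
Numerically, the loss is largest near $z=5$, where it is $0.147\sigma$.
Within our class this holds however far the two $\Delta\chi^2$ curves
are from parabolas, and also when the parameter is bounded.

\subsection{Two experiments and several parameters}

Tab.~\ref{tab:size} shows how the situation changes with the number of
common parameters. The nominal threshold grows like $P$, whereas the
distribution \eqref{eq:quadrant} has mean $2P-1$ and a width of order
$\sqrt P$. At any fixed nominal level, the worst-case probability of
declaring two compatible experiments incompatible therefore tends to
one as $P\to\infty$.

\begin{table}
  \begin{tabular}{|l|c@{\quad}c@{\quad}c@{\quad}c@{\quad}c|}
    \hline
    $P$ & 1 & 2 & 3 & 5 & 10\\
    \hline
    threshold $t$ & 9.00 & 11.83 & 14.16 & 18.21 & 26.90\\
    $\bar p(t)$ & 0.41\% & 0.93\% & 1.6\% & 3.4\% & 10.8\%\\
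    \hline
  \end{tabular}
  \caption{\label{tab:size}Worst-case rejection probability of a
    nominal $3\sigma$ test ($0.27\%$), for two separately linear data
    sets which depend on the same $P$ parameters.}
\end{table}

\subsection{The parameter structure of the neutrino example}

In the example of Ref.~\cite{MS}, solar and atmospheric data depend on
three and four parameters and share only $\eta_s$. Reactor data depend
on the other two solar parameters. We do not claim that these data are
separately linear. We use them to show how much a given value of
$\cmin$ implies within our class.

For solar and atmospheric data $\cmin=21.5$, with nominal $p$-value
$3.54\times10^{-6}$. Here $\cP=7$ and $k=2$, and
Proposition~\ref{prop:many} gives $\bar p=1.7\times10^{-3}$. With the
reactor data added one has $\cmin=21.7$, $\cP=9$ and still $k=2$. The
nominal $7.53\times10^{-5}$ then becomes $\bar p=5.9\times10^{-3}$.

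Suppose instead that, in the comparison of solar and atmospheric data,
the private parameters are unbounded and enter through additive linear
terms with constant coefficients. They can then be projected out
exactly, and Eq.~\eqref{eq:two} gives $\bar p=7.1\times10^{-6}$. Thus
an arbitrary monotone dependence on $\eta_s$, together with the bounds
$0\le\eta_s\le1$, costs only a factor of two. The large loss requires
nonlinearity involving the private parameters, although these cancel in
$P_c$.

\subsection{General remarks}

({\it a}) In all cases $\bar p(t)\ge2^{-k}\CL(t,\cP)$, with $k=2$ for
$P=1$. Hence no $\chi^2$-distribution with fewer than $\cP$ \dof\ is
conservative for the whole class at all levels.

({\it b}) The models \eqref{eq:family} are analytic, have Jacobians of
full rank and have no bounds. The large sample result of
Ref.~\cite{MS} holds for each of them. It does not hold uniformly over
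the class, which is invariant under a rescaling of the errors.

({\it c}) Our upper bounds do not cover non-Gaussian data, or data sets
which are intrinsically curved on their own. A scan over an oscillation
frequency is usually of the latter kind.

\section{Almost linear models}
\label{sec:almost}

The worst case is approached by strongly bent models. If the
linearization used in Ref.~\cite{MS} is known to have a small relative
error, the same method gives a much smaller correction. Let $W$, $R^2$
and $Z$ be independent, where $W$ and $R^2$ are $\chi^2$ variables with
$P_c-1$ and $P$ \dof, $R\ge0$, and $Z$ is standard normal. We define
\begin{equation}\label{eq:q}
  q_\epsilon(t)=\Pr\Big[W+R^2+Z^2
  -\big(\sqrt{1-\epsilon^2}\,R+\epsilon Z\big)_+^2>t\Big]\,,
\end{equation}
so that $q_0(t)=\CL(t,P_c)$.

\begin{propos}\label{prop:almost}
  Consider a separately linear model, a $\cP\times P$ matrix $B$ of
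  rank $P$, and numbers $0\le\epsilon<1$ and $0<\rho_0\le\infty$.
  Suppose that all $\theta$ with $|B(\theta-\theta^0)|\le\rho_0$ lie in
  the parameter range and satisfy
  \begin{equation}\label{eq:relerr}
    |f(\theta)-B(\theta-\theta^0)|\le\epsilon\,|B(\theta-\theta^0)|\,.
  \end{equation}
  Then for all $t>0$
  \begin{equation}\label{eq:almost}
    \Pr[\cmin>t]\le q_\epsilon(t)
    +\CL\big(t+(1-\epsilon)^2\rho_0^2,\,\cP\big)\,.
  \end{equation}
  If all data sets depend on all parameters and $\epsilon<1/\sqrt2$,
  some model with $\rho_0=\infty$ gives equality for all $t$. Moreover,
  \begin{equation}\label{eq:mixture}
    \Big|\,q_\epsilon(t)-\sum_{0\le j<P/2}\binom{(P-1)/2}{j}
    \epsilon^{2j}(1-\epsilon^2)^{(P-1)/2-j}\CL(t,P_c+2j)\Big|
    \le\epsilon^P\CL(t,\cP)\,.
  \end{equation}
\end{propos}

Let $L$ be the range of $B$, let $\Pi$ be the orthogonal projection
onto $L$, and put $\epsilon=\sin\beta$ with $0\le\beta<\pi/2$. We
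regard $f$ as a function of $v=B(\theta-\theta^0)\in L$. By
Eq.~\eqref{eq:relerr} the angle between $f(v)$ and $v$ is at most
$\beta$. The map
\begin{equation}
  \Psi(v)=|f(v)|\,\frac{\Pi f(v)}{|\Pi f(v)|}\,,\qquad\Psi(0)=0\,,
\end{equation}
is continuous, with $\Psi(v)\cdot v>0$ and
$|\Psi(v)|\ge(1-\epsilon)|v|$ for $v\ne0$. On any ball
$|v|\le\rho_1$ with finite $\rho_1\le\rho_0$ it therefore has Brouwer
degree one over the open ball of radius $(1-\epsilon)\rho_1$, and so
covers that ball. Hence, for $\rho<(1-\epsilon)\rho_0$ and every unit
vector $u\in L$, the section $\Omega_\rho$ contains a point
\begin{equation}
  x=u\cos\beta'+e\sin\beta'\,,\qquad
  0\le\beta'\le\beta\,,\quad e\perp L\,,\quad|e|=1\,.
\end{equation}

We condition on the direction $u$ of $\Pi X$ and take such a point. Put
$R=|\Pi X|$, $Z=X\cdot e$ and $W=|X|^2-R^2-Z^2$. Given $|X|$, these
have the same joint distribution as the variables in Eq.~\eqref{eq:q},
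whatever $u$ and $e$ are. Write $(R,Z)=(Y\cos\psi,Y\sin\psi)$. The
angle $\psi$ is independent of $Y$ and $W$, and has the density
$c_P\cos^{P-1}\psi$ on $|\psi|<\pi/2$, where $c_P$ is a normalization
constant.

The event $X\cdot x\ge\rho$ is empty for $Y<\rho$, and otherwise it
reads $|\psi-\beta'|\le\arccos(\rho/Y)$. The density of $\psi$ is
symmetric and unimodal, so the probability of this event does not
increase when $\beta'$ is replaced by $\beta$. After this replacement
the complementary event is the one in Eq.~\eqref{eq:q}. We now use
$\cmin\le d^2(X,M)$ and Eq.~\eqref{eq:sphere}, and integrate over
$\rho$. This gives Eq.~\eqref{eq:almost}, whose last term is the
probability that $\rho\ge(1-\epsilon)\rho_0$.

To obtain equality choose weights $\lambda_r>0$ and signs $s_r$ with
$\sum_r\lambda_r^2=1$ and $\sum_rs_r\lambda_r^2=0$, and a unit vector
$n\in\R^P$. Put $\theta^0=0$, $B\theta=(\lambda_r\theta)_r$ and
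\begin{equation}
  f_r(\theta)=\lambda_r\cos\beta\,
  \big(\theta\cos\beta+s_r|\theta|\,n\sin\beta\big)\,.
\end{equation}
For $\tan\beta<1$ each $f_r$ is, up to a factor, the identity plus a
contraction, and hence a homeomorphism. The unit vector
$e=(s_r\lambda_rn)_r$ is orthogonal to $L$, so Eq.~\eqref{eq:relerr}
holds with equality. The set $M$ is the cone
$\{v\cos\beta+|v|e\sin\beta:v\in L\}$, and $d^2(X,M)$ is the variable
in Eq.~\eqref{eq:q}.

Finally, this variable equals $W+Y^2\sin^2\min(\varphi,\pi/2)$, where
$\varphi=|\psi-\beta|$ and $Y^2$ has $P+1$ \dof. On $[0,\pi/2]$ the
density of $\varphi$ is
\begin{equation}\label{eq:density}
  c_P\big[\cos^{P-1}(\beta-\varphi)+\cos^{P-1}(\beta+\varphi)\big]\,,
\end{equation}
except that the second term is absent for $\varphi>\pi/2-\beta$. Let us
restore this term and discard the range $\varphi>\pi/2$. The total mass
changed is $\Pr[\cos\psi<\epsilon]$. This is at most $\epsilon^P$,
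because $\cos^2\psi$ has the beta distribution with parameters
$(P/2,1/2)$. For each $\varphi$ the probability of exceeding $t$ is at
most $\CL(t,\cP)$, which gives the right-hand side of
Eq.~\eqref{eq:mixture}.

In the binomial expansion of Eq.~\eqref{eq:density} only the terms
proportional to $\cos^{P-1-2j}\varphi\,\sin^{2j}\varphi$ survive. Their
integrals over $[0,\pi/2]$ are the weights in Eq.~\eqref{eq:mixture}.
Under the $j$th term $\sin^2\varphi$ has the beta distribution with
parameters $(j+1/2,P/2-j)$, so $Y^2\sin^2\varphi$ is a $\chi^2$
variable with $2j+1$ \dof. Adding $W$ gives $P_c+2j$. \hfill$\Box$

\medskip
The idea of confining the model to a region around a plane is that of
Ref.~\cite{AM}. There the model is allowed to bend away from each data
point separately. Here the direction of bending $e$ is fixed before the
direction of the residual $X-\Pi X$ is drawn, and this is why the bound
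is attained by an actual model.

The mean of the variable in Eq.~\eqref{eq:q} lies between
$P_c+(P-1)\epsilon^2$ and $P_c+(P-\frac12)\epsilon^2$, so the effect is
of second order in $\epsilon$. As an illustration take $\epsilon=0.2$
and $\rho_0=\infty$. For the four cases with $P\ge2$ in
Tab.~\ref{tab:size}, Eqs.~\eqref{eq:almost} and \eqref{eq:mixture} keep
the rejection probability below $0.38\%$. In an application $\theta^0$
is unknown, and Eq.~\eqref{eq:relerr} has to hold for every true value
at which the guarantee is wanted.

\section{Conclusions}
\label{sec:conclusions}

We have studied the PG for Gaussian data sets which are linear one by
one, with convex ranges, but not jointly. The worst-case $p$-value is
given by Eq.~\eqref{eq:corner} for a single parameter. For several
parameters it is the binomial mixture $p_k$, where $k$ is the size of a
smallest linked cover, provided that there are at most three data sets
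or that each has a private parameter. For four or more data sets this
formula is false in general. For the remaining structures we have only
the bounds \eqref{eq:sandwich}, and the exact value is open unless they
coincide.

Within this class the comparison of two measurements of one parameter
is very robust. With several parameters, exact confidence regions for
every single experiment do not justify subtracting $P$ degrees of
freedom. The subtraction needs information on how the experiments are
related, and Proposition~\ref{prop:almost} turns a bound on their joint
nonlinearity into a valid $p$-value.

\end{document}
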